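\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}{Example}[section]
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\bS}{\mathbb{S}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\ed}{\overset{d}{=}}

\title{On the Symmetry of Random Minimizers: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
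The limit law of an $M$-estimator is typically the law of the minimizer of a deterministic drift plus a noise process. For a convex drift and symmetric linear noise, \citet{BK} proved that this law is symmetric exactly when the drift is. Their proof rests on the Brenier--McCann theorem of optimal transport. In this paper, we replace that theorem by the fact that two ordered random variables with the same distribution are equal. The resulting proof takes under a page, needs no moments, and treats all dimensions and all three notions of symmetry at once. The same idea answers their question about drifted Brownian motion.
\end{abstract}

\section{Introduction}

An $M$-estimator $\widehat\theta_n$ minimizes an empirical loss, and its target $\theta_0$ minimizes the corresponding expected loss. In a wide range of problems, regular or not, there is a rate $r_n$ for which
\begin{equation}\label{eq:limit}
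r_n(\widehat\theta_n-\theta_0)~\overset{d}{\to}~W:=\argmin_{u\in\R^p}\,F(u)+\bS(u),
\end{equation}
where $F$ is deterministic and $\bS$ is a stochastic process \citep{KP,Pflug}. The law of $W$ can be hard to estimate. The HulC intervals of \citet{HulC} avoid estimating it: for a scalar parameter, they are asymptotically valid whenever $W$ is symmetric and has no atom at zero. It is therefore useful to know which drifts $F$ make $W$ symmetric.

\citet{BK} studied this question. They observed that $W$ is symmetric when $F$ and the law of $\bS$ are invariant under $u\mapsto-u$ (their Theorem~3.2). Their main theorem (Theorem~4.7, with Theorem~4.4 as its one-dimensional companion) adds the harder converse for convex $F$ and $\bS(u)=\langle u,Y\rangle$. The proof writes $W$ as the image of $-Y$ under a measurable selection of a subdifferential. It then invokes the uniqueness part of the Brenier--McCann theorem. Symmetries of transport maps are commonly derived from uniqueness in this way; see, for example, \citet{CFK}.

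The difficulty lies in that uniqueness theorem. Under moment assumptions it has a short proof by duality \citep{Brenier}, but the required moments can be infinite here, even for Gaussian $Y$ (Example~\ref{ex:moments}). The version without moments is due to \citet{McCann}, who refined a geometric argument of \citet{Aleks}. Recent extensions still follow that route \citep{RSSV}.

The goal of this paper is a proof that needs none of this theory. Let $U$ minimize $F+\bS$ and let $V$ minimize $G+\bS$, with the \emph{same} noise. Adding the two minimality inequalities cancels the noise and leaves
\[
(F-G)(U)~\le~(F-G)(V).
\]
If $U\ed V$, the two sides have the same law, so they are equal almost surely. This forces $V$ to minimize $F+\bS$ as well. Now take $G(u)=F(-u)$. Symmetry of $W$ in distribution becomes a pathwise identity, and for linear noise this identity integrates to $F=G$.

The ingredients are old. Adding two minimality inequalities is the familiar revealed-preference argument, and the equality of ordered, identically distributed variables is folklore. Bounded truncations of non-integrable potentials appear in optimal transport in, for example, \citet{ST}. The final integration is the usual proof that transport potentials are unique \citep[Proposition~7.18]{Sant}, and \citet{BK} also finish by integrating. Our contribution is Lemma~\ref{lem:exchange}, which combines the first two ingredients to replace McCann's theorem. We are not aware of an earlier statement of it.

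The article is organized as follows. Section~\ref{sec:setting} fixes the setting. Section~\ref{sec:general} proves the lemma and deduces a criterion for symmetry under general noise. Section~\ref{sec:linear} gives the main theorem. Section~\ref{sec:BM}, which is not needed for the main theorem, treats drifted Brownian motion, and Section~\ref{sec:conclusions} concludes. Proofs for Sections~\ref{sec:linear} and~\ref{sec:BM} are in the supplement.

\section{Limiting Distributions and Notions of Symmetry}\label{sec:setting}

As in \citet{BK}, the drift in \eqref{eq:limit} is $F=\D+\X$. Here $\D:\R^p\to\R$ is a Borel function, and $\X$ equals $0$ on a non-empty Borel constraint set $\Theta^\star$ and $+\infty$ elsewhere. The process $\bS$ is real-valued. We say that $W$ is \emph{well-defined} if, almost surely, $F+\bS$ has exactly one minimizer. The function $\D$ is \emph{superlinear} if $\D(u)/\|u\|\to\infty$ as $\|u\|\to\infty$. A random vector $Y$ \emph{dominates Lebesgue measure} if every Borel set $A$ with $\mathbb{P}(Y\in A)=0$ is Lebesgue null.

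A random vector $Y$ is \emph{centrally}, \emph{spherically} or \emph{sign symmetric} if $QY\ed Y$ for all $Q$ in the corresponding group. These groups are, respectively, $\{I,-I\}$, all orthogonal matrices, and all diagonal orthogonal matrices \citep{HS}. We use the same words for a function $F$ satisfying $F\circ Q=F$ for all $Q$ in the group. Thus a centrally symmetric function is an even function.

Two examples with $\bS(u)=\langle u,Y\rangle$ and $\Theta^\star=\R^p$ show what a statement and a proof have to allow for.

\begin{example}[Quadratic Drift]\label{ex:quadratic}
Let $Y\sim N(0,I_2)$ and $\D(u)=\langle u,Cu\rangle/2$ with $C=\left(\begin{smallmatrix}2&1\\1&2\end{smallmatrix}\right)$. Then $W=-C^{-1}Y$, and its two coordinates have covariance $-4/9$. So $\D$ is even, but $W$ is neither sign symmetric nor spherically symmetric.
\end{example}

\begin{example}[Slowly Growing Drift]\label{ex:moments}
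Let $Y\sim N(0,1)$ and let $\D$ be the convex conjugate of $y\mapsto e^{y^2}-1$. Then $\D$ is finite, non-negative, convex and superlinear, with $\D(0)=0$. Here $W=-2Ye^{Y^2}$, and none of $W$, $WY$ and $\D(W)$ is integrable.
\end{example}

\section{A General Condition for Symmetry}\label{sec:general}

The following lemma is the core of the proof. It assumes no convexity, smoothness or integrability.

\begin{lemma}\label{lem:exchange}
Let $F,G:\R^p\to(-\infty,\infty]$ be Borel functions, neither identically $+\infty$, and let $\bS$ be a real-valued process on $\R^p$. Suppose the random vectors $U$ and $V$ almost surely minimize $F+\bS$ and $G+\bS$, respectively. If $U\ed V$, then $V$ almost surely minimizes $F+\bS$.
\end{lemma}

\begin{proof}
Almost surely $F(U)$ and $G(V)$ are finite. Since $U\ed V$, so are $F(V)$ and $G(U)$. Minimality of $U$ and of $V$ gives
\begin{equation}\label{eq:exchange}
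F(U)-F(V)~\le~\bS(V)-\bS(U)~\le~G(U)-G(V).
\end{equation}
Hence $A:=F(U)-G(U)$ is at most $B:=F(V)-G(V)$. But $A\ed B$, so the non-negative variable $\arctan B-\arctan A$ has mean zero. Thus $A=B$ almost surely, and both inequalities in \eqref{eq:exchange} are equalities. The first equality says that $V$ minimizes $F+\bS$.
\end{proof}

We apply the lemma with $G=F\circ Q$. For this we write the minimizer as a function of the noise.
\begin{enumerate}[label=\bf(M)]
\item\label{M} $W=w(\bS)$, where $w$ is a measurable map, defined on a measurable set of paths of probability one, such that $w(s)$ is the unique minimizer of $F+s$.
\end{enumerate}
In both applications below, \ref{M} holds automatically once $W$ is well-defined.

\begin{theorem}\label{thm:general}
Assume \ref{M}, and let $Q$ be an orthogonal matrix with $\bS\circ Q^\top\ed\bS$. Then $W_Q:=Q^\top w(\bS\circ Q^\top)$ is almost surely the unique minimizer of $F\circ Q+\bS$, and
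\[
QW\ed W\quad\Longleftrightarrow\quad W_Q=W\ \text{ almost surely}.
\]
In particular, $F\circ Q=F$ implies $QW\ed W$.
\end{theorem}

\begin{proof}
The substitution $v=Qu$ turns $F(Qu)+\bS(u)$ into $F(v)+\bS(Q^\top v)$, which gives the first claim. Since $QW_Q\ed W$, we have $QW\ed W$ if and only if $W_Q\ed W$. By Lemma~\ref{lem:exchange} and the uniqueness of $W$, this holds if and only if $W_Q=W$ almost surely.
\end{proof}

For $Q=-I$, the last sentence of the theorem is the sufficient condition of \citet{BK}.

\begin{remark}
Lemma~\ref{lem:exchange} also reproves the uniqueness theorem that it replaces. Let $\varphi$ and $\psi$ be closed proper convex functions, almost surely differentiable at $Y$, with $\nabla\varphi(Y)\ed\nabla\psi(Y)$. These gradients are the unique minimizers of $\varphi^*(u)-\langle u,Y\rangle$ and $\psi^*(u)-\langle u,Y\rangle$, where $*$ denotes the convex conjugate. So they are equal almost surely.
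\end{remark}

\section{Necessary and Sufficient Conditions: Linear Stochastic Processes}\label{sec:linear}

In this section $\bS(u)=\langle u,Y\rangle$, the function $\D$ is non-negative and convex, and $\Theta^\star$ is closed and convex. Thus $F=\D+\X$ is a closed proper convex function. The minimum value
\[
m(y):=\inf_{u\in\R^p}\,F(u)+\langle u,y\rangle=-F^*(-y)
\]
is a concave function of $y$ with values in $[-\infty,\infty)$. We use three textbook facts.
\begin{enumerate}[label=\bf(C\arabic*)]
\item\label{C1} The minimizers of $F+\langle\cdot,y\rangle$ are the supergradients of $m$ at $y$, and $F(u)=\sup_y\{m(y)-\langle u,y\rangle\}$ \citep[Theorems~23.5 and~12.2]{Rock}.
\item\label{C2} A finite concave function on $\R^p$ is locally Lipschitz. It is differentiable exactly where its supergradient is unique. These points form a Borel set with Lebesgue null complement, on which the gradient is continuous \citep[Theorems~10.4, 25.1 and~25.5]{Rock}.
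\item\label{C3} A locally Lipschitz function on $\R^p$ whose gradient vanishes almost everywhere is constant. (Its mollifications have zero gradient.)
\end{enumerate}

\subsection{Existence and Uniqueness of the Minimizer}

The next proposition is standard; compare Theorem~4.3 of \citet{BK}. Its proof is included in Section~\ref{app:gradient}.

\begin{proposition}\label{prop:gradient}
\emph{(a)} If $\D$ is superlinear and $Y$ is absolutely continuous, then $W$ is well-defined.

\emph{(b)} If $W$ is well-defined and $Y$ dominates Lebesgue measure, then $m$ is finite and \ref{M} holds with $w(\langle\cdot,y\rangle)=\nabla m(y)$.
\end{proposition}

\subsection{One-dimensional and Multidimensional Cases}

One theorem covers both cases.

\begin{theorem}\label{thm:main}
Suppose $W$ is well-defined and $Y$ dominates Lebesgue measure. Let $Q$ be an orthogonal matrix with $QY\ed Y$. Then $QW\ed W$ if and only if $F\circ Q=F$.
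\end{theorem}

The proof, in Section~\ref{app:main}, just integrates the identity $W_Q=W$. The following two corollaries are Theorems~4.4 and~4.7 of \citet{BK}.

\begin{corollary}[One-dimensional Case]\label{cor:1d}
Let $p=1$. Suppose $W$ is well-defined, and $Y$ is symmetric and dominates Lebesgue measure. Then $W\ed-W$ if and only if $\D+\X$ is even. The interval $\Theta^\star$ need not be assumed closed.
\end{corollary}

\begin{corollary}[Multidimensional Case]\label{cor:multi}
Let $\D$ be superlinear and $\Theta^\star=\R^p$. Suppose $Y$ is absolutely continuous, dominates Lebesgue measure, and is centrally (resp.\ spherically, sign) symmetric. Then $W$ is well-defined, and it is centrally (resp.\ spherically, sign) symmetric if and only if $\D$ is.
\end{corollary}

See Section~\ref{app:cor} for the proofs. One point of wording needs comment. In \citet{BK}, the condition on the drift is written as evenness for all three notions of symmetry. Example~\ref{ex:quadratic} shows that evenness is not sufficient in the spherical and sign cases. There it must be read as the matching symmetry of $\D$, as in Corollary~\ref{cor:multi}. Evenness is necessary in all three cases, and the corollary gives this because each group contains $-I$.

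\section{Necessary and Sufficient Conditions: Drifted Brownian Motion}\label{sec:BM}

Minimizers of drifted Brownian motion arise as limits of cube-root estimators \citep{KP}. \citet[Section~5]{BK} ask when such a minimizer is symmetric. Theorem~\ref{thm:general} does not require linear noise, so it applies to this question too.

\begin{theorem}\label{thm:BM}
Let $\B$ be a two-sided standard Brownian motion, let $\sigma>0$, and let $\D:\R\to\R$ be continuous. Suppose $W=\argmin_u\,\D(u)+\sigma\B(u)$ is well-defined. Then $W\ed-W$ if and only if $\D$ is even.
\end{theorem}

The proof is in Section~\ref{app:BM}. The drift need not be convex here.

\section{Conclusions}\label{sec:conclusions}

If two drifts are perturbed by the same noise and their unique minimizers agree in law, then those minimizers agree almost surely. This observation removes optimal transport and measurable selection from the proof of the theorem of \citet{BK}. It also allows constraints in every dimension, and it applies to non-linear noise. For other Gaussian processes and for Poisson hyperplane processes, what remains is to decide when the pathwise identity of Theorem~\ref{thm:general} determines the drift. We have not addressed that question, nor the weaker property of median unbiasedness.

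\begin{thebibliography}{99}

\bibitem[Aleksandrov(1942)]{Aleks}
Aleksandrov, A.~D. (1942). Existence and uniqueness of a convex surface with a given integral curvature. \emph{C. R. (Doklady) Acad. Sci. URSS}, 35:131--134.

\bibitem[Bhowmick and Kuchibhotla(2024)]{BK}
Bhowmick, A. and Kuchibhotla, A.~K. (2024). On the symmetry of limiting distribution of M-estimators. arXiv preprint, November 2024.

\bibitem[Brenier(1991)]{Brenier}
Brenier, Y. (1991). Polar factorization and monotone rearrangement of vector-valued functions. \emph{Comm. Pure Appl. Math.}, 44:375--417.

\bibitem[Cotar et~al.(2013)]{CFK}
Cotar, C., Friesecke, G., and Kl\"uppelberg, C. (2013). Density functional theory and optimal transportation with Coulomb cost. \emph{Comm. Pure Appl. Math.}, 66:548--599.

\bibitem[Huang and Sen(2023)]{HS}
Huang, Z. and Sen, B. (2023). Multivariate symmetry: Distribution-free testing via optimal transport. arXiv:2305.01839.

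\bibitem[Kim and Pollard(1990)]{KP}
Kim, J. and Pollard, D. (1990). Cube root asymptotics. \emph{Ann. Statist.}, 18:191--219.

\bibitem[Kuchibhotla et~al.(2024)]{HulC}
Kuchibhotla, A.~K., Balakrishnan, S., and Wasserman, L. (2024). The HulC: Confidence regions from convex hulls. \emph{J. R. Stat. Soc. Ser. B}, 86:586--622.

\bibitem[McCann(1995)]{McCann}
McCann, R.~J. (1995). Existence and uniqueness of monotone measure-preserving maps. \emph{Duke Math. J.}, 80:309--323.

\bibitem[M\"orters and Peres(2010)]{MP}
M\"orters, P. and Peres, Y. (2010). \emph{Brownian Motion}. Cambridge University Press.

\bibitem[Pflug(1995)]{Pflug}
Pflug, G.~C. (1995). Asymptotic stochastic programs. \emph{Math. Oper. Res.}, 20:769--789.

\bibitem[Reber et~al.(2026)]{RSSV}
Reber, A., Sabourin, A., Segers, J., and de~Valk, C. (2026). Zero-couplings of infinite measures with cyclically monotone support and multivariate regular variation. arXiv:2605.10491.

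\bibitem[Rockafellar(1970)]{Rock}
Rockafellar, R.~T. (1970). \emph{Convex Analysis}. Princeton University Press.

\bibitem[Santambrogio(2015)]{Sant}
Santambrogio, F. (2015). \emph{Optimal Transport for Applied Mathematicians}. Birkh\"auser.

\bibitem[Schachermayer and Teichmann(2009)]{ST}
Schachermayer, W. and Teichmann, J. (2009). Characterization of optimal transport plans for the Monge--Kantorovich problem. \emph{Proc. Amer. Math. Soc.}, 137:519--529.

\end{thebibliography}

\newpage
\setcounter{section}{0}
\renewcommand{\thesection}{S.\arabic{section}}
\renewcommand{\theHsection}{S.\arabic{section}}
\begin{center}
\Large\bf Supplement to ``On the Symmetry of Random Minimizers: A Short Proof''
\end{center}

\section{Proofs of results in Section~\ref{sec:linear}}

\subsection{Proof of Proposition~\ref{prop:gradient}}\label{app:gradient}

In case (a), $m$ is finite by superlinearity. In case (b), the convex set $\{m>-\infty\}$ contains $Y$ almost surely. Its complement is therefore Lebesgue null, so it is all of $\R^p$.

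In both cases, \ref{C1} and \ref{C2} show that $F+\langle\cdot,y\rangle$ has a unique minimizer exactly when $m$ is differentiable at $y$, and that this minimizer is the Borel function $\nabla m(y)$. This proves (b). It also proves (a), because $m$ is differentiable almost everywhere. \qed

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

We have $\bS\circ Q^\top=\langle\cdot,QY\rangle\ed\bS$. By Proposition~\ref{prop:gradient}(b), Theorem~\ref{thm:general} applies, with
\[
W=\nabla m(Y)\qquad\text{and}\qquad W_Q=Q^\top\nabla m(QY)=\nabla(m\circ Q)(Y).
\]
It gives the ``if'' part directly. Conversely, if $QW\ed W$, it gives $W_Q=W$ almost surely. Since $Y$ dominates Lebesgue measure, the locally Lipschitz function $m\circ Q-m$ has zero gradient almost everywhere. It vanishes at the origin, so $m\circ Q=m$ by \ref{C3}. By \ref{C1}, for every $u$,
\[
F(Qu)=\sup_y\,\{m(Qy)-\langle Qu,Qy\rangle\}=\sup_y\,\{m(y)-\langle u,y\rangle\}=F(u).
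\]
Thus $F\circ Q=F$. \qed

\subsection{Proofs of Corollaries~\ref{cor:1d} and~\ref{cor:multi}}\label{app:cor}

Corollary~\ref{cor:1d} is Theorem~\ref{thm:main} with $Q=-1$, once we know that $\Theta^\star$ is closed. Suppose $\Theta^\star$ omits a finite right endpoint $b$. With positive probability $Y<-\D'_+(b)$, where $\D'_+$ is the right derivative. On this event $\D(u)+uY$ is strictly decreasing on $\Theta^\star$ and has no minimizer there, a contradiction. The left endpoint is handled in the same way.

In Corollary~\ref{cor:multi}, $W$ is well-defined by Proposition~\ref{prop:gradient}(a). Apply Theorem~\ref{thm:main} to each $Q$ in the group. \qed

\section{Proof of Theorem~\ref{thm:BM}}\label{app:BM}

Dividing by $\sigma$, we may assume $\sigma=1$. Give $C(\R)$ the topology of locally uniform convergence. For compact $K$, the set of paths $s$ for which $\D+s$ has a global minimizer in $K$ is closed, as one sees by taking a convergent subsequence of minimizers. Letting $K$ range over intervals with rational endpoints shows that the paths with a unique minimizer form a Borel set, on which the minimizer is a Borel function. So \ref{M} holds, and Theorem~\ref{thm:general} with $Q=-1$ gives the ``if'' part.

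Now suppose $W\ed-W$. Put $G(u)=\D(-u)$ and $\Delta=\D-G$, an odd function. Let $E$ be the set of paths $s$ for which $\D+s$ and $G+s$ have a common minimizer. By the argument above, $E$ is a countable union of closed sets. By Theorem~\ref{thm:general}, $\B\in E$ almost surely.

Let $H$ be the countable set of continuous, compactly supported, piecewise linear functions that vanish at $0$ and have finitely many knots, with rational positions and values. The Cameron--Martin theorem \citep[Section~1.4]{MP}, applied on each half-line, shows that $\B+h$ and $\B$ have equivalent laws for each $h\in H$. Hence we can fix one path $s$ such that $s+h\in E$ for all $h\in H$. Set $k=(\D+G)/2+s$. Taking $h=0$ shows that $k$ attains a finite minimum $k_*$.

Fix $a\ne0$ and $\varepsilon>0$. Choose a continuous, compactly supported $\chi:\R\to[0,1]$ with $\chi(0)=0$ and $\chi(\pm a)=1$. The function $k+\chi\cdot(k_*-k)$ is at least $k_*$ everywhere and equals $k_*$ at $\pm a$. Choose $h\in H$ uniformly within $\varepsilon$ of $\chi\cdot(k_*-k)$. Then $k+h\ge k_*-\varepsilon$ everywhere, and $(k+h)(\pm a)\le k_*+\varepsilon$.

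Let $x$ be a common minimizer of
\[
\D+s+h=k+h+\Delta/2\qquad\text{and}\qquad G+s+h=k+h-\Delta/2.
\]
Compare $x$ with $a$ in the first function and with $-a$ in the second, and add. Since $\Delta$ is odd,
\[
2k_*-2\varepsilon~\le~2(k+h)(x)~\le~(k+h)(a)+(k+h)(-a)+\Delta(a)~\le~2k_*+2\varepsilon+\Delta(a).
\]
Letting $\varepsilon\downarrow0$ gives $\Delta(a)\ge0$ for every $a\neq0$. As $\Delta$ is odd, it vanishes identically, so $\D$ is even. \qed

\end{document}
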